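# The VC entropy of small Gaussian object manifolds sets the number of labels a perceptron needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data come as extended objects that must be classified coherently, the Vapnik-Chervonenkis (VC) entropy of a linear classifier is nonmonotonic in the sample size and vanishes at a satisfiability transition. Pastore, Rotondo, Erba and Gherardi proposed that this signals good generalization. We prove a quantitative form of their proposal for Gaussian object manifolds compatible with a linear teacher, with $\alpha n$ objects and $\beta n$ labels in dimension $n\to\infty$. For objects of any shape and size we obtain a scalar variational formula for the volume of the version space. It gives the optimal generalization error whenever its maximizer is unique. We then let the probability $\epsilon$ that a hyperplane cuts an object tend to zero, with $\alpha\epsilon\to\infty$, and find a law independent of the shape. While the entropy density $h(\alpha)$ of Pastore *et al.* is large, the optimal error jumps from $0.442/\beta$ to $0.442/\alpha$ at $\beta=e^{h(\alpha)-1}$. At a load asymptotic to the satisfiability transition the jump needs no labels, except to fix a global sign. A constant factor past the jump, every admissible classifier that fits the labels has error $O(1/\alpha)$, up to that sign. Without labels, polynomials of degree $n/8$ cannot detect the teacher until $\alpha$ is of order $\epsilon^{-2}$.

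## I. Introduction

Counting the classifications that a model can realize has been a route to generalization bounds since the work of Cover [1] and of Vapnik and Chervonenkis. Statistical physics has recently extended the count from points to objects, meaning sets of inputs that must share a label. Chung, Lee and Sompolinsky computed the storage capacity for general object manifolds [2]. Rotondo, Cosentino Lagomarsino and Gherardi adapted Cover's recurrence to multiplets [3]. Pastore, Rotondo, Erba and Gherardi [4,5] then found that the number of admissible dichotomies rises and falls with the load $\alpha$, and becomes exponentially small beyond a critical value $\alpha_*$.

The motivation of Ref. [4] was generalization. The transition was advocated as a sign of low error, and the entropy as a source of better bounds. Pastore restated this conjecture and related it to semi-supervised learning, through a replica computation of capacities [6]. The ensembles in these works contain no rule to be learned, so the conjecture could not be tested in them.

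Several results exist for neighbouring problems. For fully labelled points, the optimal learning curve was found by Opper and Haussler [7] and proved by Barbier *et al.* [8]. Its relation to the entropy of the labels is studied in Ref. [9]. Replica formulas for unsupervised learning of a direction, including first-order transitions, appear in Refs. [10,11]. The semi-supervised Gaussian mixture is solved in Ref. [12], and an all-or-nothing transition is proved for sparse regression in Ref. [13]. Balcan and Blum [14] bound the number of labels from above in terms of the hypotheses compatible with unlabelled data. We know of no result showing that the entropy of Ref. [4] gives a necessary and sufficient condition for generalization.

Here we prove such a result for small objects. We add a teacher to the ensemble and reveal only some labels. The entropy then determines how many labels are needed to learn as well as if all of them were known. While it is large, the error drops discontinuously when Cover's entropy of the labelled sample reaches the entropy of the admissible dichotomies. Before that point the unlabelled objects are asymptotically useless. After it, each is worth a labelled one.

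Section II defines the model and states the results. Section III derives the variational formula by a cavity argument, and Sec. IV analyses it for small objects. Section V counts admissible dichotomies and proves the uniform bound. Section VI treats polynomial tests. Two geometric estimates are proved in the appendices.

## II. Learning from partially labelled objects

### A. Models of structured data

A *shape* consists of an integer $d\ge0$, a compact set $\Omega\subset\mathbb R^d$ whose convex hull contains $0$, and a margin $\kappa\ge0$. A $(d+1)\times n$ matrix $X$ with rows $\xi_0,\dots,\xi_d$ defines the object

$$\Big\{\xi_0+\sum_{i=1}^d\sigma_i\xi_i+v:\ \sigma\in\Omega,\ |v|\le\kappa\Big\}.$$

Let $Q$ be the law under which $X$ has independent standard Gaussian entries. The case $d=0$ is margin learning. The case $\Omega=\{\pm\sqrt{(1-\rho)/(1+\rho)}\}$, $\kappa=0$ is the Gaussian version of doublets with overlap $\rho$, and other finite sets give simplexes.

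For a unit vector $w$ write $z=Xw=(z_0,\bar z)$, and set

$$r(\bar z)=\kappa+\max_{\sigma\in\Omega}(-\sigma\cdot\bar z)\ge0,\qquad \Delta_y(z)=yz_0-r(y\bar z).$$

The vector $w$ gives the object the label $y=\pm1$ if $\Delta_y(Xw)>0$. If it gives neither label it *cuts* the object. This means that $z_0\in[-r(-\bar z),r(\bar z)]$, an interval of length $\omega(\bar z)=r(\bar z)+r(-\bar z)$. We put

$$\epsilon=Q(w\text{ cuts }X),\qquad\psi=1-\epsilon .$$

Given $p=\lfloor\alpha n\rfloor$ objects, let $\mathcal N$ be the number of *admissible dichotomies*, the labellings produced by vectors that cut no object. Let $C_{n,p}=E_Q\mathcal N$. For multiplets, the asymptotic analysis of Ref. [4] gives the entropy density

$$(\alpha+1)\log(\alpha+1)-\alpha\log\alpha+(\alpha-1)\log\theta_0+\log\theta_1 .$$

Here $\theta_0$ plays the role of $\psi$, and $\theta_0(1-\log\theta_0)\le\theta_1\le1$. For small objects and large loads this expression differs by $o(1)$ from

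$$h(\alpha)=1+\log\alpha+\alpha\log\psi. \tag{1}$$

We use Eq. (1) as the definition of $h$ for every shape. Its larger zero is $\alpha_*\sim\epsilon^{-1}\log(1/\epsilon)$.

### B. Teacher and generalization error

A teacher $w_*$ is drawn uniformly from the unit sphere. The $p$ objects are then drawn independently from $Q$, conditioned on not being cut by $w_*$. Each teacher's label is revealed independently with probability $\beta/\alpha$, where $0\le\beta\le\alpha$. We write $P$ and $E$ for this law.

The *version space* $\mathcal V$ is the set of unit vectors that cut no object and agree with the revealed labels. Its normalized volume is $V$, and the posterior law of $w_*$ is uniform on it.

The *error* of a classifier is the probability that it disagrees with the teacher on a fresh standard Gaussian point. For a linear classifier at angle $\theta$ from $w_*$ it equals $\theta/\pi$. Let $\mathcal E_n$ be the least expected error over all learning rules, linear or not. When $\beta=0$ the data cannot distinguish $w_*$ from $-w_*$. Errors are then counted *up to sign*, as $\min(\text{error},1-\text{error})$.

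### C. Main results

Let $g,\tilde g$ be independent standard Gaussian vectors in $\mathbb R^{d+1}$, and let $\eta(x)=-x\log x$. For $0<t\le1$ and $q=1-t^2$ define

$$\pi_\pm(g)=\Pr\big[\Delta_\pm(\sqrt q\,g+t\tilde g)>0\mid g\big],$$

$$A(t)=\psi^{-1}E[\eta(\pi_+)+\eta(\pi_-)],\qquad B(t)=\psi^{-1}E\,\eta(\pi_++\pi_-),$$

$$S(t)=\log t+\frac{1-t^2}2-\beta A(t)-(\alpha-\beta)B(t). \tag{2}$$

**Theorem 1.** *Fix any shape, $\alpha>0$ and $0\le\beta\le\alpha$. Then $n^{-1}\log V\to\max S$ in $L^2$. If $t_-$ and $t_+$ are the smallest and largest maximizers of $S$, then*

$$\frac{\arcsin t_-}{\pi}\le\liminf_n\mathcal E_n\le\limsup_n\mathcal E_n\le\frac{\arcsin t_+}{\pi}.$$

*If $\limsup_n n^{-1}\log C_{n,p}<0$, then $\limsup_n\mathcal E_n<1/2$ already for $\beta=0$.*

The last statement says that a negative entropy density implies learning without labels, at any object size.

For small objects we can be much more precise. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and set

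$$a_0=\sqrt{\tfrac2\pi}\int_{\mathbb R}\eta(\Phi(x))\,dx\approx0.721,\qquad c_0=\frac1{\pi a_0}\approx0.442,\qquad c_*=\tfrac12-\log a_0\approx0.828 .$$

Unstructured points correspond to $d=\kappa=0$. For them, write $I(\beta)=-\max S$, which is the Shannon entropy per dimension of the labels given the inputs. Write $\mathcal E^{\rm pt}(\beta)$ for their limiting error. Section IV A shows that $I(0)=0$, $\mathcal E^{\rm pt}(0)=1/2$ and, as $\beta\to\infty$,

$$I(\beta)=1+\log\beta-c_*+o(1),\qquad\mathcal E^{\rm pt}(\beta)\sim c_0/\beta. \tag{3}$$

The limit $n\to\infty$ is always taken first. The notation $\mathcal E\sim x$ means that both $\liminf_n\mathcal E_n$ and $\limsup_n\mathcal E_n$ are $(1+o(1))x$.

**Theorem 2.** *Consider any sequence of shapes and loads with $\epsilon\to0$ and $\alpha\epsilon\to\infty$, and fix $\delta>0$.*

*(a) If $I(\beta)\le h(\alpha)-c_*-\delta$, then $\mathcal E\sim\mathcal E^{\rm pt}(\beta)$.*

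*(b) If $I(\beta)\ge h(\alpha)-c_*+\delta$, then $\mathcal E\sim c_0/\alpha$. This includes the fully labelled case $\beta=\alpha$.*

*If instead $\epsilon\to0$ and $\alpha\epsilon\to0$, then $\mathcal E\sim\mathcal E^{\rm pt}(\beta)$ for all $\beta\le\alpha$.*

When $\alpha\epsilon\to\infty$ and $h\to+\infty$, Eq. (3) places the jump at

$$1+\log\beta_c=h(\alpha),\qquad\text{that is,}\qquad\beta_c=\alpha\psi^\alpha . \tag{4}$$

The left-hand side is Cover's entropy density at large load $\beta_c$. Across the jump the error falls by the diverging factor $\psi^{-\alpha}$.

When $\beta=0$ the jump is at $h=c_*$, that is, at

$$\alpha=\alpha_*-\frac{c_*+o(1)}\epsilon\sim\alpha_* .$$

There the error falls from $1/2-o(1)$ to the fully labelled value.

Statistical learning theory asks for bounds that hold for all consistent hypotheses at once. The same entropy controls these.

**Theorem 3.** *There is an absolute constant $K$ with the following property. Suppose that $\epsilon\le1/K$, $\alpha\epsilon\ge K$ and*

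$$1+\beta\ge Ke^{h(\alpha)}. \tag{5}$$

*Then, with probability tending to one, every $w\in\mathcal V$ has error at most $K/\alpha$ up to sign. If also $\beta\ge K$, the words "up to sign" can be dropped.*

By Theorem 2(a), no learning rule can weaken condition (5) by more than a constant factor in the regime of that theorem.

The next statement shows that $h$ describes the actual VC entropy for every shape, up to an additive constant. It covers both the ensemble of Ref. [4] and the sample seen by the learner.

**Proposition 4.** *Let $\epsilon\to0$ and $\alpha\epsilon\to\infty$. For an absolute constant $K$, all limit points as $n\to\infty$ satisfy*

$$h-c_*-o(1)\le\tfrac1n\log C_{n,p}\le h+K,$$

$$(h-c_*)_+-o(1)\le\tfrac1nE\log\mathcal N\le h_++K .$$

Finally, polynomial tests do not see the transition.

**Proposition 5.** *There is an absolute constant $K$ such that the following holds for $\beta=0$ and $0<\epsilon\le1/K$. If $\alpha\le1/(K\epsilon^2)$, every polynomial $\Pi$ of degree at most $n/8$ in the entries of the objects satisfies*

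$$|E\Pi-E_Q\Pi|^2\le\operatorname{Var}_Q\Pi .$$

*Conversely, for $\alpha\ge1$, the first principal component of the centres $\xi_0^\mu$ has error at most $K/(\epsilon\sqrt\alpha)$ up to sign, with probability tending to one.*

## III. Cavity approach

This section proves Theorem 1. We follow the Hamilton-Jacobi viewpoint of Mourrat [15], with the load as time, and obtain overlap concentration in the manner of Barbier and Macris [16]. Adding the objects one at a time lets us treat the hard constraints without smoothing them. The ratio $\beta/\alpha$ stays fixed, and constants in this section may depend on all parameters except $n$.

### A. Likelihood ratio

A sample is a pair $(X,\hat y)$, where $\hat y=0$ if the label is hidden. Let $\bar Q$ be the law under which $X\sim Q$ and, independently, $\hat y$ equals each of $\pm1$ with probability $\beta/2\alpha$. Given $w_*=w$, a sample has density $f(Xw,\hat y)$ with respect to $\bar Q$, where

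$$f(z,\pm1)=\frac2\psi\mathbf 1\{\Delta_\pm(z)>0\},\qquad f(z,0)=\frac{f(z,1)+f(z,-1)}2 .$$

Put $\ell_q=E_{\tilde g}f(\sqrt q\,g+\sqrt{1-q}\,\tilde g,\hat y)$ and $\Psi(q)=E\,\ell_q\log\ell_q$, with $\hat y$ drawn from $\bar Q$. Substitution gives

$$\alpha\Psi(1-t^2)=\beta\log2-\alpha\log\psi-\beta A(t)-(\alpha-\beta)B(t). \tag{6}$$

The function $\Psi$ is continuous, nondecreasing and convex on $[0,1]$. To see this, tilt the law of a Brownian motion $\mathsf W$ in $\mathbb R^{d+1}$ by $f(\mathsf W_1,\hat y)$. The resulting Föllmer drift $b_u$ is a martingale on $[0,1)$, and the relative entropy up to time $q$ is $\frac12\int_0^qE|b_u|^2du$ [17]. The integrand is nondecreasing, and averaging over $\hat y$ gives $\Psi(q)$. Continuity at $q=1$ follows from bounded martingale convergence.

We add a side observation $Y=\sqrt{ns}\,w_*+G$, with $G$ standard Gaussian in $\mathbb R^n$. Writing $dw$ for the uniform probability measure on the sphere, define

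$$Z_j(s)=\int dw\;e^{\sqrt{ns}\,Y\cdot w-ns/2}\prod_{\mu\le j}f(X^\mu w,\hat y^\mu),\qquad F_j(s)=\frac1nE\log Z_j(s).$$

Let $\langle\cdot\rangle$ be the posterior given $Y$ and $j$ samples, and put

$$m=\langle w\rangle,\quad M=\langle ww^T\rangle,\quad\Sigma=M-mm^T,\quad q_j(s)=E|m|^2 .$$

The standard identities for Gaussian channels [18] read

$$F_j'=q_j/2,\qquad q_j'=nE\|\Sigma\|_F^2. \tag{7}$$

Thus $F_j$ is convex. Also $q_j$ is nondecreasing in $j$, by Jensen's inequality. Since $|Y|^2/n\to1+s$, Laplace's method gives

$$F_0(s)\to\frac{s-\log(1+s)}2=\max_{0\le q<1}\Big[\frac{sq}2+J(q)\Big],\qquad J(q)=\frac{q+\log(1-q)}2. \tag{8}$$

### B. Concentration of the overlap

**Lemma 6.** *Fix $s_1>0$. Uniformly in $j\le p+1$ and $s\le s_1$, $\operatorname{Var}\log Z_j(s)\le Cn$. Moreover, uniformly in $j\le p+1$,*

$$\int_0^{s_1}\rho_j(s)\,ds\to0,\qquad\text{where }\rho_j(s)=E\|\Sigma\|_F+E\big||m|^2-q_j(s)\big| .$$

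*Proof.* Removing one sample divides $Z_j$ by the predictive density $\ell$ of that sample given the remaining data. We have $\ell\le2/\psi$. Since the sample is drawn from this density, $P(\ell\le x)\le x$. Hence $E\log^2\ell\le C$.

Given $w_*$, the samples and $G$ are independent. The Efron-Stein and Gaussian Poincaré inequalities bound the mean conditional variance by $Cj+ns$. By rotation invariance the conditional mean does not depend on $w_*$, which proves the first claim.

Equation (7) gives $\int_0^\infty E\|\Sigma\|_F^2\,ds\le1/n$, which handles the first term of $\rho_j$. For the second, put $s=u^2$ and $\Lambda(u)=n^{-1}\log Z_j$. The exponent in $Z_j$ is

$$nu^2w\cdot w_*+\sqrt n\,uG\cdot w-nu^2/2,$$

which defines $\Lambda$ for all real $u$. Then

$$\Lambda'(u)=2u\,m\cdot w_*+\frac{G\cdot m}{\sqrt n}-u .$$

The teacher is a posterior sample, so $E(m\cdot w_*-|m|^2)^2\le E\|\Sigma\|_F$. Gaussian integration by parts, with $\nabla_Gm=\sqrt n\,u\Sigma$, gives

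$$E\Big(\frac{G\cdot m}{\sqrt n}-u(1-|m|^2)\Big)^2\le\frac1n+u^2E\|\Sigma\|_F^2 .$$

Therefore $E|\Lambda'-u|m|^2|$ tends to zero after integration over $0\le u\le\sqrt{s_1}$.

The function $\Lambda+2u^2$ is convex and has fluctuations $O(n^{-1/2})$. Bounding its derivative by difference quotients of step $\delta$ gives

$$\int E|\Lambda'-E\Lambda'|\,du\le C\delta+\frac C{\delta\sqrt n}.$$

Take $\delta=n^{-1/4}$ and use $E\Lambda'=uq_j$. ∎

### C. Adding one object

Let $\ell=\langle f(Xw,\hat y)\rangle$ be the predictive density of the next sample. Then

$$n(F_{j+1}-F_j)=E\int\ell\log\ell\,d\bar Q\in[0,\log(2/\psi)] .$$

The moment $\int\ell^k\,d\bar Q$ is the posterior average of a function of the overlaps of $k$ replicas. This function does not depend on $n$. It is continuous on the compact set of correlation matrices, as one sees by approximating $f$ in Gaussian $L^1$ by bounded continuous functions. When all overlaps equal $q$, its value is $E\ell_q^k$.

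Now $\langle(w^1\cdot w^2-|m|^2)^2\rangle\le3\|\Sigma\|_F$, so the overlaps are close to $q_j(s)$ whenever $\rho_j(s)$ is small. Approximating $x\log x$ by polynomials on $[0,2/\psi]$ and using Lemma 6, we obtain, uniformly in $j\le p$,

$$\int_0^{s_1}\big|n(F_{j+1}-F_j)-\Psi(q_j)\big|\,ds\to0. \tag{9}$$

Interpolate $F_j$ linearly in $\tau=j/n$. The resulting functions are uniformly Lipschitz. Let $F(\tau,s)$ be any subsequential limit on $[0,\alpha]\times[0,\infty)$. We show that it equals

$$U(\tau,s)=\max_q\Big[\frac{sq}2+J(q)+\tau\Psi(q)\Big]. \tag{10}$$

*Lower bound.* Fix $q<1$ and let $c\ge0$ be the right derivative of $\Psi$ at $q$. By Eq. (9) and convexity,

$$\partial_\tau F-2c\,\partial_sF\ge\Psi(q)-cq$$

in the sense of distributions. Integrating along a line and using Eq. (8),

$$F(\tau,s)\ge F(0,s+2c\tau)+\tau[\Psi(q)-cq]\ge\frac{sq}2+J(q)+\tau\Psi(q).$$

*Upper bound.* Let $q(\tau,s)$ be twice the right derivative of $F$ in $s$. Equation (9) and the monotonicity of $q_j$ in $j$ give

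$$F(\tau,s)-F(\tau-\delta,s)\le\delta\,\Psi(q(\tau,s)). \tag{11}$$

This holds first after integration in $s$, and then for every $s$ by right continuity.

Fix $\nu>0$. Choose $q_1<1$ with $\Psi(1)-\Psi(q_1)\le\nu$, and let $c_1$ be the right derivative of $\Psi$ at $q_1$. Since $F-U$ is bounded, the function

$$D=F-U-3\nu\tau-\frac{\nu s}{2c_1+1}$$

attains its maximum. Suppose it does so at a point $(\tau,s)$ with $\tau>0$.

Put $q=q(\tau,s)$ and let $c\le c_1$ be the right derivative of $\Psi$ at $\min(q,q_1)$. Then $\Psi(q')-cq'\ge\Psi(q)-cq-\nu$ for all $q'$. With $s'=s+2c\delta$, this gives

$$U(\tau,s)\ge U(\tau-\delta,s')+\delta[\Psi(q)-cq-\nu].$$

Convexity of $F$ in $s$ and Eq. (11) give

$$F(\tau,s)\le F(\tau,s')-c\delta q\le F(\tau-\delta,s')+\delta[\Psi(q)-cq]+o(\delta).$$

Hence $D(\tau-\delta,s')\ge D(\tau,s)+\nu\delta-o(\delta)$, a contradiction. The maximum is therefore at $\tau=0$, where $D\le0$. Letting $\nu\to0$ gives $F\le U$.

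If $L$ labels are revealed, then $Z_p(0)=2^L\psi^{-p}V$. Equations (6) and (10) and Lemma 6 now show that $n^{-1}\log V\to\max S$ in $L^2$.

### D. Generalization error

We use two consequences of Eq. (10). The one-sided derivatives of $2U$ in $s$ are maximizers in that equation, and they bound the limit points of $q_j(s)$ when $j/n\to\tau$ and $s>0$. As $(\tau,s)\to(\alpha,0)$, these maximizers accumulate in $[1-t_+^2,1-t_-^2]$.

*Lower bound.* Revealing $Y$ can only help the learner. Fix a small $\delta$ and choose $s=s_n\in[\delta,2\delta]$ with $\rho_p(s)\to0$.

View $\chi_w(x)=\operatorname{sign}(w\cdot x)$ as an element of Gaussian $L^2$, so that $(\chi_w,\chi_{w'})=\frac2\pi\arcsin(w\cdot w')$. The overlaps concentrate, so the posterior covariance operator of $\chi_w$ has Hilbert-Schmidt norm tending to zero in mean. Any classifier $\chi$ computed from the data therefore satisfies

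$$E|(\chi,\chi_{w_*})|\le E\|\langle\chi_w\rangle\|_1+o(1)=\frac2\pi\arcsin\sqrt{q_p(s)}+o(1).$$

The equality follows from the moment argument of Sec. III C, applied to the sign function. The expected error, even up to sign, is thus at least $\pi^{-1}\arcsin\sqrt{1-q_p(s)}-o(1)$. Let $\delta\to0$.

*Upper bound.* We may assume $t_+<1$, so that $\beta>0$ or $\epsilon>0$. We must dispense with $Y$. A superscript $0$ will denote posterior quantities computed without it.

By the chain rule for mutual information, the sum over $j$ of $E\int\ell\log(\ell/\ell^0)\,d\bar Q$ is at most the information between $Y$ and $w_*$. This is at most $ns/2$. Average over $p-\delta n\le j<p$ and $s\in[\delta^2,2\delta^2]$. We find $j$ and $s$, depending on $n$, for which the summand is at most $4\delta$ and $\rho_j(s)\to0$. Pinsker's inequality and boundedness then give

$$E\int(\ell-\ell^0)^2\,d\bar Q\le C\sqrt\delta .$$

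The first two moments of the predictive law are

$$\int\ell\,\hat y\,\xi_0\,d\bar Q=k_1m,\qquad\int\ell\,(\xi_0\xi_0^T-\mathbb 1)\,d\bar Q=k_2M,$$

and likewise for $\ell^0$, where

$$k_1=\frac\beta\alpha E|w_*\cdot\xi_0|,\qquad k_2=\frac2\psi E_Q[r\varphi(r)]. \tag{12}$$

Bessel's inequality gives $E|m-m^0|^2\le C\sqrt\delta$ if $\beta>0$, and $E\|M-M^0\|_F^2\le C\sqrt\delta$ if $\epsilon>0$.

Since $\rho_j(s)\to0$, both $|m|^2$ and $m\cdot w_*$ equal $q_j(s)+o(1)$ in probability, and $\|M-mm^T\|_F\to0$. Use $m^0$ as the classifier if $\beta>0$, and the top eigenvector of $M^0$ if $\beta=0$. As $n\to\infty$ and then $\delta\to0$, its angle with $w_*$ (respectively with $\pm w_*$) is at most $\arcsin t_++o(1)$ in probability.

*Negative entropy.* Let $\beta=0$. Then $E\log Z_p(0)$ is the relative entropy of the data with respect to $Q^{\otimes p}$. Since $P(\mathcal N\ge1)=1$, it is at least $-\log Q(\mathcal N\ge1)\ge-\log C_{n,p}$. After division by $n$ it converges to $\max S-S(1)$. If $C_{n,p}$ is exponentially small, then $t_+<1$. This completes the proof of Theorem 1. ∎

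## IV. Asymptotics for small objects

From here on, $c$ and $C$ denote positive absolute constants.

### A. Unstructured data

For points, $B=0$ and $A$ equals $A_0(t)=2E\,\eta(\Phi(\sqrt q\,g_0/t))$. A change of variables gives $A_0(t)\sim a_0t$ as $t\to0$, so $A_0(t)\asymp t$ on $(0,1]$. Call the potential $S_0(t;\beta)$. Differentiation gives

$$2t^2\frac{dS_0}{dq}=\beta\,E\frac{\varphi(x)^2}{\Phi(x)\Phi(-x)}-q,\qquad x=\frac{\sqrt q\,g_0}t .$$

The function under the expectation decreases in $|x|$. Indeed, its logarithmic derivative is $\lambda(x)-\lambda(-x)-2x$, where the Gaussian hazard rate $\lambda$ satisfies $\lambda'<1$.

The right-hand side thus decreases strictly in $q$. So $S_0$ has a unique maximizer $t_0(\beta)$, which is continuous in $\beta$, with $t_0(0)=1$. Theorem 1 gives $\mathcal E^{\rm pt}=\pi^{-1}\arcsin t_0$.

For large $\beta$, in the variable $x=a_0\beta t$, the function $S_0+\log(a_0\beta)$ tends to $\log x+\frac12-x$. It is bounded above by $\log x+\frac12-cx$. Hence $t_0\sim1/(a_0\beta)$, and Eq. (3) follows, in agreement with Refs. [7,8]. In particular,

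$$t_0(\beta)\asymp\frac1{1+\beta},\qquad I(\beta)=\log(1+\beta)+O(1). \tag{13}$$

The same reasoning gives a stability property. Multiply $A_0$ by $1+o(1)$ and add $o(1)$ to $S_0$, both uniformly in $t$. Then the maximum is $-I(\beta)+o(1)$ and all maximizers are $(1+o(1))t_0(\beta)$, uniformly in $\beta$. To check this, pass to a subsequence along which $\beta$ converges in $[0,\infty]$.

### B. Shape-independent estimates

The next two lemmas are proved in the appendices.

**Lemma 7.** *Let $\epsilon$ be sufficiently small. Under $Q$:*

*(i) $r$ is $C\epsilon$-Lipschitz, $Er\asymp\epsilon$, and $Ee^{\omega/\epsilon}\le C$.*

*(ii) $\Pr(\omega\le x\epsilon)\le4\sqrt x$ for $0<x\le1$.*

*(iii) Two unit vectors at angle $\theta$ both cut the object with probability at most $C\epsilon^2/\sin\theta$.*

**Lemma 8.** *Uniformly over shapes, as $\epsilon\to0$:*

*(i) $A(t)/A_0(t)\to1$ uniformly in $0<t\le1$.*

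*(ii) $B\le A$, and $B(t)/A(t)\to1$ when $t/\epsilon\to0$.*

*(iii) $B$ is nondecreasing, $B(1)=-\log\psi$, and $B(1)-B(t)\le C\epsilon^2/t$.*

At resolutions $t$ much finer than its size, an object is therefore as informative without its label as with it. At much coarser resolutions an unlabelled object removes the same fraction of the volume everywhere, and so carries almost no information.

### C. Emergence of the jump

We now prove Theorem 2. Put $a=-\alpha\log\psi\sim\alpha\epsilon$ and suppose first that $a\to\infty$. Divide $(0,1]$ at

$$t_1=\epsilon/\sqrt a,\qquad t_2=a^2\epsilon .$$

If $t_2>1$, the third range below is empty.

*Range $t\le t_1$.* Lemma 8 gives

$$S(t)=\log t+\tfrac12-(1+o(1))a_0\alpha t+o(1)$$

for every $\beta$. Since $\alpha t_1\to\infty$, the maximizers in this range satisfy $t\sim1/(a_0\alpha)$. The maximum is

$$S_{\rm near}=-\log(a_0\alpha)-\tfrac12+o(1)=-a-(h-c_*)+o(1). \tag{14}$$

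*Range $t_1\le t\le t_2$.* Since $A\ge B$ and $B$ is nondecreasing,

$$S(t)\le\log t_2+\tfrac12-\alpha B(t_1)\le\log\epsilon+2\log a+\tfrac12-c\sqrt a .$$

This is below $S_{\rm near}=\log\epsilon-\log a+O(1)$ by a diverging amount.

*Range $t\ge t_2$.* Here $\alpha B(t)=a-O(1/a)$. Also $B(t)\le2\epsilon=o(t)$, so $A-B=(1+o(1))A_0$. Therefore

$$S(t)=\log t+\frac{1-t^2}2-(1+o(1))\beta A_0(t)-a+o(1).$$

By the stability property, the maximum in this range satisfies

$$S_{\rm far}\le-a-I(\beta)+o(1). \tag{15}$$

In case (b), Eqs. (14) and (15) show that the first range contains all maximizers. Theorem 1 then gives $\mathcal E\sim1/(\pi a_0\alpha)$. The value $\beta=\alpha$ falls in this case, because $I(\alpha)=h-c_*+a+o(1)$.

In case (a), Eq. (13) gives $1+\beta\le C\alpha e^{-a}$. Hence

$$t_0(\beta)\ge c\,\epsilon e^a/a\gg t_2 .$$

So Eq. (15) is an equality, and the third range contains all maximizers. They are $(1+o(1))t_0(\beta)$, and Theorem 1 gives $\mathcal E\sim\mathcal E^{\rm pt}(\beta)$.

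Finally, if $a\to0$, then $(\alpha-\beta)B\le a=o(1)$ on all of $(0,1]$. The stability property applies directly. ∎

## V. Counting approach

A volume computation says nothing about the worst element of $\mathcal V$. For that we count dichotomies at each angle from the teacher, as in the shell decomposition of Ref. [19]. Throughout this section $\epsilon$ is small and $\alpha\epsilon$ is large.

### A. A smoothed first moment

Admissible cells can be arbitrarily thin, so we average over a small cap around each solution, as in PAC-Bayesian margin bounds [20]. The weight below rewards constraints that are nearly tight. This pays for the constraints that the perturbation violates, and only a factor $e^{O(n)}$ is lost.

Define

$$u(x)=C_0e^{-|x|}-\max(-x,0),\qquad W_y(X,w)=\exp u\big(\alpha\Delta_y(Xw)\big).$$

If the operator norm of $X$ exceeds $2\sqrt n$, an event of probability $o(1)$, set $W_y=1$ instead.

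**Lemma 9.** *For a suitable absolute constant $C_0$ the following holds for large $n$. If $\Delta_y(Xw)>0$ and $w'$ is uniform in the cap of angular radius $1/\alpha$ around $w$, then $E_{w'}\log W_y(X,w')\ge0$.*

*Proof.* We may assume $\|X\|\le2\sqrt n$. Write $w'=w\cos\vartheta+v\sin\vartheta$, with $v$ uniform on the unit sphere of $w^\perp$, and condition on $\vartheta$. Then $\alpha\Delta_y(Xw')=x+\zeta$, where

$$x=\alpha\cos\vartheta\,\Delta_y(Xw)\ge0,\qquad|\zeta|\le1+N(Xv),\qquad N(z)=|z_0|+\max_{\sigma\in\Omega}|\sigma\cdot\bar z| .$$

The function $e^N$ is convex. By Jensen's inequality, its mean does not decrease when $v$ is replaced by $G/E|G|$, with $G$ standard Gaussian in $w^\perp$. The vector $XG/E|G|$ is Gaussian with covariance at most $9\cdot\mathbb 1$. Hence

$$E_ve^{N(Xv)}\le Ee^{3N(g)}\le C,$$

by Lemma 7(i) and $N\le|z_0|+\omega$. Using $\max(-x-\zeta,0)\le e^{-x+|\zeta|}$, we get

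$$Eu(x+\zeta)\ge e^{-x}\Big(\frac{C_0}{Ee^{|\zeta|}}-Ee^{|\zeta|}\Big),$$

which is nonnegative for large $C_0$. ∎

Fix $w_*$ and a set $T$ on the sphere. Let $T'$ be its $1/\alpha$-neighbourhood, and let $\mathcal N(T)$ be the number of dichotomies realized in $\mathcal V\cap T$.

If $w$ realizes $(y^\mu)$, Lemma 9 and Jensen's inequality show that $\prod_\mu W_{y^\mu}(X^\mu,w')$ has mean at least one over the cap around $w$. The cap has volume at least $(c/\alpha)^n$. Summing over all labellings that agree with the revealed labels gives

$$E\mathcal N(T)\le(C\alpha)^n\int_{T'}\gamma(w')^p\,dw',\qquad\gamma(w')=E\sum_{y\text{ allowed}}W_y(X,w'). \tag{16}$$

Here both labels are allowed if $\hat y=0$, and only $\hat y$ otherwise.

We have $W_y\le\mathbf 1\{\Delta_y>0\}+Ce^{-\alpha|\Delta_y|}$ when $\|X\|\le2\sqrt n$, and $\Delta_y$ has a bounded density. So $\gamma(w')$ exceeds the probability that $w'$ is consistent with one sample by at most $C/\alpha$.

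Let $\theta$ be the angle between $w'$ and $w_*$. Let $b(\theta)$ be the $Q$-probability that $w'$ cuts the object and $w_*$ does not. The two vectors disagree on the centre with $Q$-probability $\theta/\pi$, and they give opposite labels if in addition neither cuts. Therefore

$$\gamma\le1-b(\theta)-\frac\beta\alpha\Big(\frac\theta\pi-2\epsilon\Big)_++\frac C\alpha. \tag{17}$$

Lemma 7(iii) gives $b(\theta)\ge\epsilon-C\epsilon^2/\sin\theta$. The function $b$ is subadditive, by the triangle inequality along a great circle, and $b(\pi-\theta)=b(\theta)$. It follows that $b(\theta)\ge c\min(\sin\theta,\epsilon)$.

The angle of a uniform vector has density $e^{o(n)}\sin^{n-2}\theta$. Equation (16) thus bounds $\limsup n^{-1}\log E\mathcal N(T)$ by the supremum over $T'$ of

$$\Gamma(\theta)=C+\log(\alpha\sin\theta)+\alpha\log\gamma,$$

with $\gamma$ replaced by the bound (17). There are two cases.

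If $\sin\theta\ge\alpha\epsilon^2$, then $\gamma\le\psi+(C-\beta\theta/2\pi)/\alpha$, and

$$\Gamma\le C+\log(\alpha\sin\theta)+\alpha\log\psi-\frac{\beta\theta}{2\pi}\le C+h-\log(1+\beta). \tag{18}$$

If $\sin\theta<\alpha\epsilon^2$, put $x=\alpha\sin\theta$. Then $\alpha\epsilon\ge\sqrt x$, and

$$\Gamma\le C+\log x-c\min(x,\sqrt x). \tag{19}$$

### B. Uniform generalization bound

To prove Theorem 3, take $T=\{\sin\theta\ge K/\alpha\}$. On $T'$ we have $x\ge K-1$. For large $K$, condition (5) makes both (18) and (19) smaller than $-1$. By Markov's inequality $\mathcal V\cap T$ is empty with probability tending to one. This is the bound up to sign.

Next take $T=\{\theta\ge\pi/2,\ \sin\theta\le K/\alpha\}$. On $T'$, Eq. (17) gives

$$\Gamma\le C+\log(K+1)-c\beta .$$

This is negative when $\beta\ge K$ and $K$ is large, which excludes the wrong sign. ∎

### C. The VC entropy

We turn to Proposition 4. For the upper bounds take $\beta=0$ and let $T$ be the whole sphere. Under $P$, Eqs. (18) and (19) give $h_++C$, and $E\log\mathcal N\le\log E\mathcal N$. Under $Q$, Eq. (16) holds with $\gamma\le\psi+C/\alpha$, which gives $h+C$.

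For the lower bounds, let $V_0$ and $V_\alpha$ be the volumes with no labels and with all labels. The posterior probability of the teacher's dichotomy, given the unlabelled objects, is $V_\alpha/V_0$. Its conditional Shannon entropy is at most $E\log\mathcal N$, so

$$E\log\mathcal N\ge E\log V_0-E\log V_\alpha .$$

By Sec. IV C, and because $S(1)=-a$ when $\beta=0$, the right-hand side divided by $n$ tends to

$$\max(S_{\rm near},-a)-S_{\rm near}+o(1)=(h-c_*)_++o(1).$$

Each admissible cell is open, and the integral over it of its inverse volume equals one. Summing over cells gives the identity

$$C_{n,p}=\psi^p\,E[1/V_\alpha].$$

By Jensen's inequality and Eq. (14), $\liminf n^{-1}\log C_{n,p}\ge h-c_*-o(1)$. ∎

## VI. Polynomial tests

We prove Proposition 5 with the low-degree likelihood ratio [21]. For two unit vectors with overlap $x$, let

$$\mathcal K(x)=E_Q\,f(Xw,0)f(Xw',0).$$

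By Mehler's formula, and since $f(\cdot,0)$ is even, $\mathcal K$ is an even power series with nonnegative coefficients and constant term one. Lemma 7(iii) gives $\mathcal K(1/2)\le1+C\epsilon^2$. Hence $\mathcal K(x)\le1+4C\epsilon^2x^2$ for $|x|\le1/2$. If $\alpha\le1/(K\epsilon^2)$ and $K$ is large, then $\mathcal K(x)^p\le e^{nx^2/4}$ on that interval.

Project the likelihood ratio $Z_p(0)$ onto polynomials of degree at most $n/8$. The squared norm of the projection is the mean, over independent uniform $w$ and $w'$, of the series $\mathcal K(x)^p$ truncated at that degree. For $|x|>1/2$ the truncated series is at most

$$(2|x|)^{n/8}\,\mathcal K(1/2)^p\le e^{n(4x^2-1)/16}\,e^{n/16}=e^{nx^2/4}.$$

The even moments of $\sqrt n\,x$ are at most those of a standard Gaussian, so the squared norm is at most $\sqrt2$. The Cauchy-Schwarz inequality gives

$$|E\Pi-E_Q\Pi|^2\le(\sqrt2-1)\operatorname{Var}_Q\Pi .$$

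For the converse, given $w_*$ the centres are sub-Gaussian with covariance $\mathbb 1+k_2w_*w_*^T$. Equation (12) and Lemma 7(i) give $k_2\asymp\epsilon$. The sample covariance is within $C/\sqrt\alpha$ of this matrix in operator norm, with probability tending to one. The Davis-Kahan inequality then bounds the angle of its top eigenvector [22]. ∎

## VII. Discussion

For small Gaussian objects, the entropy of Ref. [4] has an operational meaning. While it is large, and away from the region $\alpha\epsilon\asymp1$, the number of labels per dimension needed to match full supervision is asymptotically $e^{h(\alpha)-1}$. This number inherits the nonmonotonicity of $h$. At loads well below $1/\epsilon$ almost every object needs its label, and at loads well above $1/\epsilon$ more objects mean fewer labels. Close to $\alpha_*$ labels cease to be needed, except for the global sign.

The shape enters this law only through $\epsilon$. Doublets, simplexes, ellipsoids and margins behave alike, which supports the robustness suggested in Ref. [4] within the Gaussian family. For objects of finite size, and for $\alpha\epsilon$ of order one, one must use the full potential (2).

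The jump does not depend on our choice of test inputs. For $\beta>0$, let $\mathcal E_n^{\rm obj}$ be the optimal error in predicting the label of a fresh uncut object. A rule for points can be applied to the centre, and a rule for objects can be applied to a point by drawing the remaining rows at random. Hence

$$\mathcal E_n-\epsilon\le\psi\,\mathcal E_n^{\rm obj}\le\mathcal E_n .$$

Since $\mathcal E\gg\epsilon$ before the jump and $\mathcal E\ll\epsilon$ after it, this error jumps at the same place.

Several questions remain open. Theorem 3 locates the jump of the worst consistent classifier only up to a constant factor in $1+\beta$. Proposition 5 is evidence, and not a proof, that efficient algorithms need a load of order $\epsilon^{-2}$ without labels, and we have not determined how labels reduce that load. Non-Gaussian data and multilayer networks lie outside our results.

## Appendix A: Proof of Lemma 7

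Let $R=Er$ and $\varrho=\max_{\sigma\in\Omega}|\sigma|$, so that $r$ is $\varrho$-Lipschitz. Since $r\ge(-\sigma\cdot\bar z)_+$ for each $\sigma\in\Omega$, we have $\varrho\le\sqrt{2\pi}R$.

The Poincaré inequality gives $Er^2\le8R^2$, and the Paley-Zygmund inequality gives $\Pr(r\ge R/2)\ge1/32$. From $\epsilon=2E[\Phi(r)-\frac12]$ we obtain

$$c\min(R,1)\le\epsilon\le R .$$

So $R\asymp\epsilon$ for small $\epsilon$, and Gaussian concentration completes (i).

For (ii) it suffices to bound $\Pr(\omega\le xR)$. If $\varrho\le\sqrt xR$, Chebyshev's inequality with $E\omega=2R$ and $\operatorname{Var}\omega\le4\varrho^2$ gives the bound $4x$. Otherwise use $\omega\ge|\sigma\cdot\bar z|$ with $|\sigma|=\varrho$, which gives $xR/\varrho\le\sqrt x$.

For (iii), condition on the two vectors $\bar z$. The two fields $z_0$ have joint density at most $1/(2\pi\sin\theta)$. They must lie in a rectangle whose mean area is at most $E\omega^2\le C\epsilon^2$. ∎

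## Appendix B: Proof of Lemma 8

Write $g=(g_0,\bar g)$. Let $\hat r(\bar g)$ be the conditional mean of $r(\bar z)$ given $g$, where $z=\sqrt q\,g+t\tilde g$. Put

$$x=\frac{\sqrt q\,g_0-\hat r(\bar g)}t,\qquad\zeta=\frac{r(\bar z)-\hat r(\bar g)}t .$$

Given $\bar g$, the variable $\zeta$ is a centred $C\epsilon$-Lipschitz function of $\tilde g$, independent of $\tilde g_0$. We have $\pi_+=\hat\Phi(x)$, where $\hat\Phi$ is the conditional distribution function of $\zeta-\tilde g_0$. Thus $|\hat\Phi-\Phi|\le C\epsilon$, and both tails of $\hat\Phi$ are at most $e^{-x^2/4}$.

(i) The function $\eta$ is uniformly continuous, and $\eta(y)\le\min(\sqrt y,1-y)$. Therefore

$$|\eta(\hat\Phi(x))-\eta(\Phi(x))|\le o(1)\,e^{-x^2/16}.$$

For $t\le1/2$, the conditional density of $x$ is

$$\frac t{\sqrt q}\,\varphi\Big(\frac{tx+\hat r}{\sqrt q}\Big).$$

It is at most $Ct$, and it differs from its value at $\hat r=0$ by at most $Ct\hat r$. Since $E\hat r\le C\epsilon$, we get $2E\eta(\pi_+)=A_0(t)+o(t)$. For $t\ge1/2$ the same conclusion follows from the uniform continuity of $\eta\circ\Phi$. The variables $\pi_+$ and $\pi_-$ have the same law and $A_0\asymp t$, so (i) follows.

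(ii) The entropy of a coin with bias $y$ is at most $2\sqrt{y(1-y)}$. Hence

$$0\le\psi(A-B)\le2E\sqrt{\pi_+\pi_-}.$$

Let $k=[\hat r(\bar g)+\hat r(-\bar g)]/t$. By convexity of $r$, we have $k\ge\sqrt q\,\omega(\bar g)/t$. The tail bounds give

$$\pi_+\pi_-\le\exp\Big(-\frac{(-x)_+^2+(x+k)_+^2}4\Big)\le\exp\Big(-\frac{(x+k/2)^2}4-\frac{k^2}{16}\Big).$$

Integrating over $x$, for $t\le1/2$,

$$A-B\le Ct\,E\exp\Big(-\frac{\omega^2}{64t^2}\Big).$$

By Lemma 7(ii) this is $o(t)$ when $t/\epsilon\to0$.

(iii) The monotonicity of $B$ is that of $\Psi$ at $\beta=0$, and the value $B(1)$ is immediate. Let $\pi_0=1-\pi_+-\pi_-$, so that $E\pi_0=\epsilon$. Using $\log y\le y-1$,

$$B(1)-B(t)=E\,\frac{1-\pi_0}\psi\log\frac{1-\pi_0}\psi\le\frac{E\pi_0^2}{\psi^2}.$$

The numerator is the probability that two vectors with overlap $q$ both cut the object. Since $\sqrt{1-q^2}\ge t$, Lemma 7(iii) bounds it by $C\epsilon^2/t$. ∎
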